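# A SHORT PROOF OF THE CHEN–SHAO THEOREM ON RATIO IMPORTANCE SAMPLING

Claude

*Autonomous unpublished manuscript*

Chen and Shao (1997) found the asymptotic relative mean-square error of the ratio importance sampling estimator for independent draws. They obtained its leading term under two second-moment conditions, and an $O(n^{-2})$ remainder under two further fourth-moment conditions. In this article, we derive both conclusions from one inequality, obtained by applying Jensen's inequality inside a classical Laplace integral. The argument needs neither uniform integrability nor fourth moments of sums. It proves the whole theorem and weakens the fourth-moment conditions. The same inequality also gives their theorem on two-stage sampling under its original assumptions.

*Key words and phrases.* Laplace transform, normalizing constant, ratio importance sampling, relative mean-square error.

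## 1. Introduction

Suppose that $p_1$ and $p_2$ are nonnegative functions with unknown integrals $c_1,c_2\in(0,\infty)$, and that we wish to estimate $r=c_1/c_2$. Write $\pi_i=p_i/c_i$ and $\Omega=\{p_1+p_2>0\}$. Choose a positive density $\pi$ on $\Omega$, and put $f=p_1/\pi$ and $g=p_2/\pi$. For i.i.d. draws $\Theta,\Theta_1,\Theta_2,\ldots$ from $\pi$, the ratio importance sampling estimator and its relative mean-square error are

$$
\hat r_n=\frac{\sum_{i=1}^n f(\Theta_i)}{\sum_{i=1}^n g(\Theta_i)},
\qquad
RE^2(\hat r_n)=\frac{E(\hat r_n-r)^2}{r^2}. \tag{1.1}
$$

The method goes back to the umbrella sampling of Torrie and Valleau (1977). Theorem 3.1 of Chen and Shao (1997) describes the behavior of (1.1) for large $n$. Their optimal choice of $\pi$, and their comparisons with bridge and path sampling, rest on that theorem.

Asymptotic normality of $\hat r_n$ is immediate. The mean-square error is harder, because the denominator may be arbitrarily small and the hypotheses give it no negative moments. Our proof compares the mean-square error directly with an expectation involving a single draw, and bounds the difference by the gap in Jensen's inequality for $e^{-tx}$.

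Section 2 reviews earlier arguments. Section 3 contains the theorem and its complete proof, and Section 4 works out an example. Section 5 treats the optimal density and two-stage sampling, and Section 6 concludes.

## 2. Earlier approaches

### 2.1. *Separating the event of a small denominator*

Chen and Shao (1997, Appendix A) start from the central limit theorem and prove that $n(\hat r_n-r)^2$ is uniformly integrable. Where the denominator is at least half its mean, they use the uniform integrability of squared normalized sums. On the complementary event, they combine an exponential tail bound with a leave-one-out argument. The $O(n^{-2})$ remainder takes a second calculation, in which the error is split into three terms and estimated through mixed and fourth moments of sums.

Doukhan and Lang (2009) and Deligiannidis, Jacob, Khribch and Wang (2024, Theorem 2.2) bound moments of such ratios under additional moment assumptions. These bounds give the order of the mean-square error, but not its constant.

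### 2.2. *Negative moments and expansions*

Daudel and Roueff (2024, Theorem 1) obtain the limit of $n$ times the variance of a ratio of sample means. They require $P\{g(\Theta)\le u\}=O(u^\eta)$ as $u\downarrow0$ for some $\eta>0$, which the hypotheses of Chen and Shao do not imply. Branchini and Elvira (2024, Proposition S2.4) expand the mean-square error using negative-moment bounds and a Taylor expansion of $x^{-2}$.

Second-order expansions for the first two moments of a ratio of sums were given earlier by Novak (1996); see also Novak and Utev (1990). We have not examined the full texts of these last two papers, and we claim no priority for the weakened moment conditions below.

### 2.3. *Laplace integrals*

Writing a negative power as a Laplace integral is a classical way to compute moments of ratios [see Cressie, Davis, Folks and Policello (1981)]. It was applied to self-normalized sums by Giné, Götze and Mason (1997) and by Fuchs, Joffe and Teugels (2001). Zou, Yao and de la Peña (2025) give a general formula of this kind. Identity (3.3) below belongs to this line of work, as does the localization of the integral near the origin [cf. Hörmann and Swan (2011)]. Our contribution is the comparison (3.8)–(3.10), which turns the identity into a short proof under the assumptions of Chen and Shao.

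## 3. An integral identity and the main theorem

Define

$$
Y=\frac{g(\Theta)}{c_2},\qquad Z=\frac{f(\Theta)}{c_1}-\frac{g(\Theta)}{c_2},\qquad \sigma^2=EZ^2,
$$

so that $EY=1$ and $EZ=0$. Let $(Y_i,Z_i)$ be the corresponding values at $\Theta_i$, and put $S_n=\sum_{i=1}^nZ_i$ and $T_n=\sum_{i=1}^nY_i$. Then

$$
(\hat r_n-r)/r=S_n/T_n. \tag{3.1}
$$

Suppose that $\sigma^2<\infty$ and $Y>0$ a.s. For $t\ge0$, set

$$
\varphi(t)=Ee^{-tY},\qquad a(t)=E(Z^2e^{-tY}),\qquad b(t)=E(Ze^{-tY}).
$$

For $n\ge2$, expanding the square and using independence gives

$$
E(S_n^2e^{-tT_n})=na\varphi^{n-1}+n(n-1)b^2\varphi^{n-2}.
$$

Since

$$
x^{-2}=\int_0^\infty te^{-tx}\,dt,\qquad x>0, \tag{3.2}
$$

Tonelli's theorem yields

$$
RE^2(\hat r_n)=n\int_0^\infty t\,\{a\varphi^{n-1}+(n-1)b^2\varphi^{n-2}\}\,dt. \tag{3.3}
$$

**THEOREM 3.1.** *Let the draws be i.i.d. from $\pi$, and assume that $\sigma^2<\infty$ and $E\{f(\Theta)/g(\Theta)\}^2<\infty$. Then, as $n\to\infty$,*

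$$
n\,RE^2(\hat r_n)\to\sigma^2 \tag{3.4}
$$

*and*

$$
\sqrt n\,(\hat r_n-r)\to_{\mathscr D}N(0,r^2\sigma^2). \tag{3.5}
$$

*If also $EY^2<\infty$ and $E(Z^2Y)<\infty$, then*

$$
RE^2(\hat r_n)=\frac{\sigma^2}{n}+O\Big(\frac1{n^2}\Big). \tag{3.6}
$$

For (3.6), Chen and Shao assume $EZ^4<\infty$ and $EY^4<\infty$. These imply our conditions by the Cauchy–Schwarz inequality. They also assume that $p_1$ and $p_2$ are not proportional, which is not needed here. Thus the statement contains their Theorem 3.1 in full.

**PROOF.** Since $f+g>0$ on $\Omega$, the assumption on $f/g$ forces $Y>0$ a.s. It also gives $\kappa:=E(Z/Y)^2<\infty$, because $Z/Y=f(\Theta)/\{rg(\Theta)\}-1$. Statement (3.5) follows from (3.1), the central limit theorem and $T_n/n\to1$ a.s.

For the other two statements, let $n\ge4$ and write

$$
n\,RE^2(\hat r_n)=E(Z^2w_n^2)+D_n,\qquad w_n=\frac{n}{n-1+Y}. \tag{3.7}
$$

We have $0<w_n\le2$ and $w_n\to1$, so $E(Z^2w_n^2)\to\sigma^2$ by dominated convergence. Moreover,

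$$
|w_n^2-1|=w_n(w_n+1)|Y-1|/n\le6|Y-1|/n,
$$

so the error in this limit is $O(1/n)$ when $E(Z^2Y)<\infty$. It remains to show that $D_n\to0$, and that $D_n=O(1/n)$ when $EY^2<\infty$.

Put $\delta(t)=\varphi(t)-e^{-t}$. Jensen's inequality gives $\delta\ge0$, and hence

$$
0\le\varphi^{n-1}-e^{-(n-1)t}\le(n-1)\,\delta\,\varphi^{n-2}.
$$

By (3.2), $E(Z^2w_n^2)=n^2\int_0^\infty t\,a(t)e^{-(n-1)t}\,dt$. Subtracting this from $n$ times (3.3), we obtain

$$
0\le D_n\le n^3\int_0^\infty t\,h(t)\,\varphi(t)^{n-2}\,dt,\qquad h=a\delta+b^2. \tag{3.8}
$$

We bound $h$ in two ways:

$$
h(t)\le\sigma^2\{\delta(t)+\delta(2t)\},\qquad h(t)\le2a(t). \tag{3.9}
$$

The first bound holds because $a\le\sigma^2$ and, as $EZ=0$,

$$
b(t)^2=\operatorname{Cov}(Z,e^{-tY})^2\le\sigma^2\{\varphi(2t)-\varphi(t)^2\}\le\sigma^2\delta(2t).
$$

The second holds because $\delta\le1$ and $b^2\le a\varphi\le a$.

Let $\gamma=\{1-\varphi(1)\}/2>0$. The function $\varphi$ is convex and decreasing with $\varphi(0)=1$, so $\varphi(t)\le1-2\gamma\min(t,1)$. As $n\ge4$, this gives $\varphi(t)^{n-2}\le e^{-\gamma n\min(t,1)}$.

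In (3.8), use the first bound of (3.9) for $t\le1$ and substitute $t=u/n$. For $t>1$, use the second bound together with $\int_0^\infty ta(t)\,dt=\kappa$, which is again (3.2). The result is

$$
0\le D_n\le\sigma^2\int_0^\infty n\Big\{\delta\Big(\frac un\Big)+\delta\Big(\frac{2u}n\Big)\Big\}\,ue^{-\gamma u}\,du+2\kappa n^3e^{-\gamma n}. \tag{3.10}
$$

Now $\delta(t)\le1-e^{-t}\le t$, and $\delta(t)/t\to1-EY=0$ as $t\downarrow0$. The integrand in (3.10) is therefore at most $3u^2e^{-\gamma u}$ and tends to $0$. Thus $D_n\to0$, which proves (3.4).

If $EY^2<\infty$, the inequalities $1-x\le e^{-x}\le1-x+x^2/2$, $x\ge0$, give $\delta(t)\le t^2EY^2/2$. Then (3.10) yields

$$
0\le D_n\le\frac{15\,\sigma^2EY^2}{\gamma^4n}+2\kappa n^3e^{-\gamma n}, \tag{3.11}
$$

which proves (3.6). □

The following remarks are not needed for the theorem.

**REMARK 3.1.** The assumption on $f/g$ says that the mean-square error is finite for $n=1$. It may be replaced by the assumption that $Y>0$ a.s. and $RE^2(\hat r_m)<\infty$ for some $m\ge2$. Indeed, (3.3) gives $\int_0^\infty ta\varphi^{m-1}dt\le RE^2(\hat r_m)/m$. For $n>m$, the range $t>1$ then contributes at most

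$$
2n^3\varphi(1)^{n-m-1}RE^2(\hat r_m)/m
$$

to (3.8), and the rest of the proof is unchanged. Hence, when $\sigma^2<\infty$ and $Y>0$ a.s., (3.4) holds if and only if the mean-square error is finite for some sample size.

This also covers the condition $P(Y\le u)=O(u^\eta)$ of Section 2.2. In that case $\varphi(t)=\int_0^\infty e^{-v}P(Y\le v/t)\,dv=O(t^{-\eta})$. Since $b^2\le a\le\sigma^2$, the integral (3.3) is finite once $(n-2)\eta>2$.

**REMARK 3.2.** Under the other assumptions of the theorem, including $EY^2<\infty$, the condition $E(Z^2Y)<\infty$ is necessary for (3.6). By (3.7) and (3.11), statement (3.6) implies that

$$
n\{\sigma^2-E(Z^2w_n^2)\}=E\{Z^2w_n(w_n+1)(Y-1)\}
$$

is bounded. The integrand on the right is at least $-6Z^2$ and tends to $2Z^2(Y-1)$, so Fatou's lemma gives the claim.

**REMARK 3.3.** One may also let $\pi$ put mass where $p_1=p_2=0$. There $Y=Z=0$, and the proof applies with $0/0$ read as $0$ in $Z/Y$ and $S_n/T_n$. Giving $\hat r_n$ any other fixed value on $\{T_n=0\}$ changes its mean-square error by a constant times $P(Y=0)^n$, which is exponentially small.

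## 4. A simple example

Take $\pi(\theta)=e^{-\theta}$ and $p_2(\theta)=\theta e^{-\theta}$ on $(0,\infty)$. Then $Y=\Theta$ and $\varphi(t)=1/(1+t)$.

**CASE 1** [$p_1(\theta)=\theta^2e^{-\theta}$]. Here $Z=\Theta^2/2-\Theta$, $\sigma^2=2$ and $\kappa=1/2$. We find $a=6\varphi^5-6\varphi^4+2\varphi^3$ and $b=-t\varphi^3$. Thus (3.3) is a sum of beta integrals, and

$$
RE^2(\hat r_n)=\frac{2(n^2+2n+3)}{(n+1)(n+2)(n+3)}=\frac2n-\frac8{n^2}+O\Big(\frac1{n^3}\Big).
$$

In particular, the order of the remainder in (3.6) cannot be improved.

**CASE 2** [$p_1(\theta)=e^{-\theta}$]. Here $Z=1-\Theta$ and $\sigma^2=1$, but $\kappa=\infty$. Since $\hat r_n=n/T_n$ and $T_n$ has a gamma distribution,

$$
RE^2(\hat r_n)=\frac{n+2}{(n-1)(n-2)},\qquad n\ge3.
$$

This case lies outside the original theorem and is covered by Remark 3.1.

## 5. Applications

### 5.1. *The optimal density*

For completeness, we record the consequences that Chen and Shao draw in their Theorems 3.2–3.4. The arguments in this subsection are condensed versions of theirs.

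Put $d=\pi_1-\pi_2$ and $L=\int_\Omega|d|$, and suppose that $L>0$. The limit in (3.4) satisfies

$$
\sigma^2(\pi)=\int_\Omega\frac{d^2}{\pi}=EZ^2\ge(E|Z|)^2=L^2. \tag{5.1}
$$

Equality holds exactly when $|Z|$ is a.s. constant, that is, when $\pi=|d|/L$ a.e. This density meets our positivity requirement provided that $d\ne0$ a.e. on $\Omega$.

Next, let $q=s_1\pi_1+s_2\pi_2$, where $s_1,s_2>0$ and $s_1+s_2=1$. Since $\pi_1=q+s_2d$, $\pi_2=q-s_1d$ and $\int d=0$,

$$
A:=\int_\Omega\frac{\pi_1\pi_2}{q}=1-s_1s_2\,\sigma^2(q)\le1.
$$

When $s_1=s_2=1/2$, we also have $q\ge(\sqrt{\pi_1}+\sqrt{\pi_2})^2/4$. Applying (5.1) to $q$ therefore gives

$$
L^2\le\frac{A^{-1}-1}{s_1s_2}
\qquad\text{and}\qquad
L^2\le4\int_\Omega(\sqrt{\pi_1}-\sqrt{\pi_2})^2,
$$

where $A^{-1}=\infty$ if $A=0$. The first right-hand side is the asymptotic constant of optimal bridge sampling [Meng and Wong (1996)]. The second is the lower bound of Chen and Shao for path sampling.

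### 5.2. *Two-stage sampling*

Define

$$
N(s)=\int_\Omega|p_1-sp_2|,\qquad \psi_s=\frac{|p_1-sp_2|}{N(s)}.
$$

The optimal density is $\psi_r$, which depends on the unknown $r$. Chen and Shao therefore first compute a pilot estimate $\tau_n$ by (1.1), from i.i.d. draws $\Theta_1,\ldots,\Theta_n$ from a positive density on $\Omega$. They then apply (1.1) to $n$ conditionally i.i.d. draws from $\psi_{\tau_n}$. Call the result $\tilde r_n$. The next statement is their Theorem 5.1.

**THEOREM 5.1.** *Assume that, for some neighborhood $U$ of $r$,*

$$
\text{(i)}\ \ \inf_{s\in U}N(s)>0;\qquad
\text{(ii)}\ \ \int_\Omega\sup_{s\in U}\frac{p_1^2+p_2^2}{|p_1-sp_2|}<\infty;\qquad
\text{(iii)}\ \ \sup_{s\in U}\int_\Omega\frac{p_1^2\,|p_1-sp_2|}{p_2^2}<\infty.
$$

*Then*

$$
nE\Big\{\frac{(\tilde r_n-r)^2}{r^2}\,\Big|\,\Theta_1,\ldots,\Theta_n\Big\}\to L^2\quad\text{a.s.} \tag{5.2}
$$

The original proof requires a new truncation argument. Here it is enough to check that the constants in (3.11) are uniform in $s$ and to apply dominated convergence. The details are in the Appendix.

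## 6. Concluding remarks

Both mean-square statements in Theorem 3.1 are read off from (3.7) and (3.10). The limit corresponds to $\delta(t)=o(t)$, and the rate to $\delta(t)=O(t^2)$. The only calculation with sums is the expansion of $S_n^2$ preceding (3.3), and the central limit theorem is used only for (3.5). Small denominators, which previously called for a tail bound and a leave-one-out argument, are handled by the range $t>1$ of one integral.

Independence is essential to (3.3), so the argument does not cover Markov chain samples.

## APPENDIX

**Proof of Theorem 5.1.** We may take $U$ bounded. Then $N$ is continuous and bounded on $U$. By (ii), each $\psi_s$ with $s\in U$ is positive a.e. on $\Omega$, and

$$
H=\sup_{s\in U}\frac{\pi_1^2+\pi_2^2}{\psi_s}
$$

is integrable.

Consider the quantities of Section 3 with $\pi=\psi_s$, $s\in U$. Both $\sigma^2$ and $\mu:=EY^2$ are at most $\int_\Omega H$. By (i) and (iii), $\kappa\le1+\int_\Omega(\pi_1/\pi_2)^2\psi_s$ is bounded uniformly in $s$. Finally, $\mu\ge1$, so

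$$
\varphi(1)\le\varphi(1/\mu)\le1-\frac1\mu+\frac{\mu}{2\mu^2}=1-\frac1{2\mu},
$$

and hence $\gamma\ge1/(4\mu)$. Thus (3.11) shows that $D_n\to0$ uniformly in $s\in U$.

By the strong law of large numbers, $\tau_n\to r$ a.s. Fix a pilot sequence for which this holds. By (3.7), the left-hand side of (5.2) equals

$$
\int_\Omega\frac{d^2}{\psi_{\tau_n}}\Big(\frac{n}{n-1+\pi_2/\psi_{\tau_n}}\Big)^2+o(1).
$$

For large $n$ the integrand is at most $4H$, and it converges a.e. to $d^2/\psi_r=L|d|$. Dominated convergence gives (5.2). □
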